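\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\overline{\mathcal{R}}}
\newcommand{\Vp}{\mathcal{V}_T^{\mathrm{prop}}}
\newcommand{\Vi}{\mathcal{V}_T^{\mathrm{improp}}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}

\title{Smoothed Online Learning is Within $\sqrt{\log T\,\log(1/\sigma)}$\\ of Statistical Learning}
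\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smoothed online learning, an adaptive adversary draws each of $T$ covariates from a distribution with density at most $1/\sigma$ relative to a known measure. Block, Dagan, Golowich and Rakhlin bounded the minimax regret of proper learning for a real-valued class by $\log^{3/2}(T)\log(T/\sigma)$ times a fat-shattering integral. We replace this factor by $\sqrt{\log(e/\sigma)}$. The resulting rates are optimal up to constants, jointly in $T$ and $\sigma$, for parametric classes and for every polynomial growth exponent other than $2$. We then compare the regret with the worst-case Rademacher complexity itself. For every class, the ratio is $O(\sqrt{\log(eT)\log(e/\sigma)})$. A construction based on error-correcting codes shows that this product of logarithms is optimal over a range of $\sigma$ that includes every inverse polynomial in $T$.
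\end{abstract}

\section{Introduction}

With independent data, the difficulty of learning a function class $\F$ under absolute loss is measured by its Rademacher complexity. With adversarial data this quantity says little: an adversary running a binary search defeats every learner even on thresholds. Smoothed online learning \cite{RST11,HRS21} limits such a search by requiring each covariate to have conditional density at most $1/\sigma$ relative to a base measure $\mu$. The labels remain arbitrary.

This restriction recovers the batch rates up to logarithmic factors. For binary classes of VC dimension $d$, Haghtalab, Roughgarden and Shetty \cite{HRS21} obtained regret $O(\sqrt{dT\log(T/\sigma)})$. For real-valued classes and $L$-Lipschitz losses, Block, Dagan, Golowich and Rakhlin \cite[Theorem 3]{BDGR22} proved that the minimax regret of proper learning satisfies
\begin{equation}\label{eq:old}
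\Vp\lesssim L\log^{3/2}(T)\log(T/\sigma)\,\inf_{\alpha>0}\Big\{\alpha T+\sqrt T\int_\alpha^2\sqrt{\vc(\F,c\delta)}\,d\delta\Big\},
\end{equation}
where $\vc(\F,\delta)$ is the fat-shattering dimension. To our knowledge this is still the best general bound for a known base measure; see the recent comparison in \cite{CY26}.

The bound leaves two questions open. Which of its logarithms are necessary? And how much harder than statistical learning can smoothed learning be for a \emph{given} class? The second question differs from the first because the integral in \eqref{eq:old} can overestimate the Rademacher complexity. Our answers, summarized in Table \ref{tab}, are as follows. Throughout, $\kappa=\log(e/\sigma)$.

\begin{itemize}
\item In Section \ref{sec:value} we remove every logarithm of $T$ from \eqref{eq:old} and reduce the dependence on smoothness to a factor $\sqrt\kappa$ on the integral term (Theorem \ref{thm:fat}).
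\item In Section \ref{sec:rad} we prove that $\Vp\lesssim L\sqrt{\kappa\log(eT)}\;\R_T(\F)$ for every class, where $\R_T$ is the worst-case classical Rademacher complexity (Theorem \ref{thm:rad}). Most of the technical work goes into this result, which requires generic chaining in a metric correlated with the function being approximated.
\item In Section \ref{sec:lower} we give matching lower bounds. In particular, the factor $\sqrt{\kappa\log T}$ is necessary whenever $e^{-T^{1/4}}\le\sigma\le(\log T)^{-32}$ (Theorem \ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Class & Previous bound & This paper & Matched by\\
\midrule
Binary, VC dimension $d$ & $\sqrt{dT\log(T/\sigma)}$ & $\sqrt{dT\kappa}$ & Proposition \ref{prop:lower}\\
$\vc(\F,\delta)\le d\log(e/\delta)$ & $\Lambda\sqrt{dT}$ & $\sqrt{dT\kappa}$ & Proposition \ref{prop:lower}\\
$\vc(\F,\delta)\le\delta^{-p}$, $p<2$ & $\Lambda\sqrt T$ & $\sqrt{T\kappa}$ & Proposition \ref{prop:lower}\\
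$\vc(\F,\delta)\le\delta^{-p}$, $p>2$ & $\Lambda T^{1-1/p}$ & $T^{1-1/p}\kappa^{1/p}$ & Proposition \ref{prop:lower}\\
Arbitrary & $\Lambda\log(T)\,\R_T(\F)$ & $\sqrt{\kappa\log T}\;\R_T(\F)$ & Theorem \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Regret bounds for $L=1$, with $\Lambda=\log^{3/2}(T)\log(T/\sigma)$. The first previous bound is from \cite{HRS21}. The others follow from \eqref{eq:old}, the last through the standard bound on fat-shattering dimension by Rademacher complexity. Rates are understood to be capped at $T$.}\label{tab}
\end{table}

Like \eqref{eq:old}, our upper bounds concern the value of the game and make no claim about computation. Appendix \ref{app:related} covers other related work and the origins of our techniques.

\section{Problem Setup and Notation}

\paragraph{Miscellaneous notation.} Logarithms are natural unless marked otherwise, and $H$ denotes Shannon entropy. The symbols $C$ and $\lesssim$ refer to universal constants. For a nonnegative measure $\nu$ on $[n]=\{1,\dots,n\}$, we write $|\nu|$ for its mass, $\|v\|_\nu^2=\sum_i\nu_iv_i^2$, and $\diam_\nu$ for the corresponding diameter. The uniform distribution on $[n]$ is $\uu$. Operations on vectors, and inequalities between them, are coordinatewise.

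\subsection{Smoothed Online Learning}
We use the model of \cite{BDGR22}. Let $\cX$ be a standard Borel space with a probability measure $\mu$, and let $\F\subset[-1,1]^{\cX}$. Suprema over $\F$ are assumed measurable. The loss $\ell:[-1,1]^2\to[0,1]$ is convex and $L$-Lipschitz in its first argument. By \emph{absolute loss} we mean $\ell(\hat y,y)=|\hat y-y|/2$.

A distribution $p$ is \emph{$\sigma$-smooth}, for $\sigma\in(0,1]$, if $p\le\mu/\sigma$. In round $t$, the adversary selects a $\sigma$-smooth $p_t$ based on the history, draws $x_t\sim p_t$, and chooses $y_t\in[-1,1]$. A \emph{proper} learner draws $\hat f_t\in\F$ without seeing $x_t$ and predicts $\hat y_t=\hat f_t(x_t)$. An \emph{improper} learner sees $x_t$ and may predict any $\hat y_t\in[-1,1]$. The pair $(x_t,y_t)$ is then revealed.

\subsection{Minimax value}
We write $\Vp$ and $\Vi$ for the minimax value of
\[
\E\Big[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell(f(x_t),y_t)\Big]
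\]
over proper and improper learners that know $\F$, $\mu$ and $\sigma$. Since $\Vi\le\Vp$, we prove upper bounds for $\Vp$ and lower bounds for $\Vi$.

\subsection{Statistical complexities}
With independent uniform signs $\eps_i$, the worst-case Rademacher complexity is
\[
\R_m(\F)=\sup_{x_1,\dots,x_m\in\cX}\E\sup_{f\in\F}\sum_{i=1}^m\eps_if(x_i).
\]
It is nondecreasing and subadditive in $m$. The fat-shattering dimension $\vc(\F,\delta)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and reals $s_1,\dots,s_m$ such that every $\eps\in\{\pm1\}^m$ admits an $f\in\F$ with $\eps_i(f(x_i)-s_i)\ge\delta/2$ for all $i$. We regard a set $V\subset\rr^n$ as a class of functions on $[n]$.

\section{Minimax Value}\label{sec:value}

Our first result has the same form and the same hypotheses as \eqref{eq:old}.

\begin{theorem}\label{thm:fat}
For all $\F$, $\mu$, $\sigma$ and $T$,
\[
\Vp\lesssim L\inf_{0<\alpha\le2}\Big\{\alpha T+\sqrt{T\log(e/\sigma)}\int_\alpha^2\sqrt{\vc(\F,\delta)}\,d\delta\Big\}.
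\]
In particular, if $\vc(\F,\delta)\le d\log(e/\delta)$ for $\delta\le2$, then $\Vp\lesssim L\sqrt{dT\kappa}$. If $\vc(\F,\delta)\le\delta^{-p}$ and $T\ge\kappa$, then, with constants depending on $p$,
\[
\Vp\lesssim L\sqrt{T\kappa}\quad(p<2),\qquad \Vp\lesssim LT^{1-1/p}\kappa^{1/p}\quad(p>2).
\]
\end{theorem}

The logarithms in \eqref{eq:old} come from three places: a coupling that succeeds only with high probability, a contraction inequality for sequential Rademacher complexity, and a bound on sup-norm entropy. We avoid the first by running rejection sampling along a single stream of samples from $\mu$, so that all $T$ rounds use $T/\sigma$ samples on average. We avoid the second by chaining the loss process directly.

For the third, we observe that a function needs to be approximated only on the points that the adversary selected, and that the approximation may depend on this selection. A batch learner produces such an approximation from a few labeled points. By smoothness, each of these points can be guessed at a cost of $O(\kappa)$ nats, whatever the horizon. The proof is in Appendix \ref{app:value}.

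\section{Comparison with Rademacher Complexity}\label{sec:rad}

We now measure the regret against the statistical complexity of the class itself.

\begin{theorem}\label{thm:rad}
For all $\F$, $\mu$, $\sigma$ and $T$,
\[
\Vp\lesssim L\,\min\Big\{\sqrt{\log(eT)\log(e/\sigma)},\ \sigma^{-1/2}\Big\}\;\R_T(\F).
\]
\end{theorem}

The second term of the minimum is a short by-product of the proof; the content is in the first. The worst-case complexity $\R_T$ is the appropriate benchmark, since a comparison with the Rademacher complexity under $\mu$ must lose a power of $1/\sigma$ \cite[Proposition 8]{BDGR22}. The theorem also applies without any smoothness assumption when $|\cX|=N$ is finite. Every distribution is then $1/N$-smooth relative to the uniform one, so the fully adversarial regret is $O(L\sqrt{\log(eT)\log(eN)}\,\R_T(\F))$.

To see where the bound comes from, normalize so that $\R_T(\F)=\sqrt T$. There are $J\approx\log T$ scales, and Theorem \ref{thm:fat} charges $\sqrt{T\kappa}$ at each. However, a description of the comparator at one scale also reveals where the adversary placed its points, and it can reveal only $\kappa$ nats per point in total. If scale $j$ reveals $\kappa_j$ nats, one hopes to pay $\sum_j\sqrt{T\kappa_j}\le\sqrt{TJ\kappa}$.

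There are two difficulties. First, the approximation at one scale must be accurate under a measure that becomes known only at finer scales. We choose each approximation to minimize a penalized entropy, and bound its cost by compressing the \emph{next} approximation. Second, the mass whose location is already known must be handled without paying a constant at every scale. We group this mass by the scale at which it was discovered and apply Talagrand's majorizing measure theorem once per group. The proof is in Appendix \ref{app:rad}.

\section{Statistical Lower Bounds}\label{sec:lower}

In this section $\ell$ is the absolute loss. We first record two simple bounds. The first is standard, and the second adapts the binary search adversary of \cite{HRS21}.

\begin{proposition}\label{prop:lower}
Fix $T$ and $\sigma$.
\begin{enumerate}
\item[(a)] Every class $\F$ satisfies $\sup_\mu\Vi\gtrsim\R_T(\F)$.
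\item[(b)] For every integer $d\ge1$ and every $a\in(0,1]$, there are $\F$ and $\mu$ with $\vc(\F,\delta)\le d\,\one\{\delta\le2a\}$ and $\Vi\gtrsim a\min\{T,\sqrt{dT\kappa}\}$.
\end{enumerate}
\end{proposition}

Part (b) matches all three rates in Theorem \ref{thm:fat}. Take $a=1/2$ in the parametric case, $a=1/2$ and $d=1$ for $p<2$, and $d=\lceil T/\kappa\rceil$ and $2a=d^{-1/p}$ for $p>2$.

By part (a), Theorem \ref{thm:rad} determines $\sup_\mu\Vp$ for every class within a factor $O(\sqrt{\kappa\log(eT)})$. In view of Theorem \ref{thm:fat}, one might expect that $\sqrt\kappa$ suffices. It does not.

\begin{theorem}\label{thm:lower}
Let $T$ exceed a universal constant, and let $e^{-T^{1/4}}\le\sigma\le(\log T)^{-32}$. There are a finite class $\F$ and a measure $\mu$ such that
\[
\R_m(\F)\lesssim\sqrt m\ \text{ for all } m,\qquad\text{and}\qquad \Vi\gtrsim\sqrt{T\log(T)\log(1/\sigma)}.
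\]
\end{theorem}

The adversary plays about $\kappa\log T$ phases and places the points of each phase according to an encoding of the earlier labels. A sample fixed in advance cannot profit from many phases at once, because two different label histories lead to almost disjoint sets of points. Both results are proved in Appendix \ref{app:lower}. Some upper restriction on $\sigma$ is needed, by the second term in Theorem \ref{thm:rad}. We have not optimized the exponent $32$, and we do not determine the optimal factor outside the stated range.

\appendix

\section{Related Work}\label{app:related}

\textbf{Smoothed Online Learning.} The closest results are those of \cite{HRS21,BDGR22}, and our reduction to independent samples is a variant of their coupling. Other work has treated oracle efficiency \cite{BDGR22,HHSY22}, weaker notions of smoothness \cite{BP23,BSR26}, and an unknown base measure \cite{Bla25,CY26,VBRS26}. In the last setting the regret necessarily grows polynomially in $1/\sigma$.

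\textbf{Chaining.} Chaining with information quantities or code lengths appears in \cite{AAV18,CR23}, and Liu \cite{Liu25} characterizes Gaussian suprema by a rate--distortion integral. Sequential majorizing measures were developed in \cite{BDR21}. Proposition \ref{prop:chain} differs from these results in that its metric is random and correlated with the source, while its only complexity assumption concerns fixed designs. The step in which a chaining sum is bounded by a fraction of itself is in the spirit of van Handel's contraction principle \cite{vH18}.

\textbf{Covering and Coding.} Boosting a one-inclusion predictor to describe a partial concept is an idea from \cite{AHHM21}, and a product of VC dimension and an information term appears in the communication bounds of \cite{JZ09}. Bounding entropy by a weighted sum of dimensions at coarser scales follows \cite{RV06}. The recursion across scales in Lemma \ref{lem:proper} is inspired by work on entropy duality \cite{BPST89}. The encoding behind Theorem \ref{thm:lower} is a random tree code in the sense of \cite{Sch96}, with extra protection for older symbols.

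\section{Proofs from Section \ref{sec:value}}\label{app:value}

\subsection{Reduction to a Selection Process}

We start from the symmetrization bound of \cite[Theorem 3]{RST11}, in the form used in \cite[Proposition 18]{BDGR22}:
\begin{equation}\label{eq:rst}
\Vp\le2\sup\,\E\sup_{f\in\F}\sum_{t=1}^T\eps_t\,\ell(f(x_t),y_t).
\end{equation}
The outer supremum is over processes in which $x_t$ has a $\sigma$-smooth law given the past, $y_t$ is arbitrary, and $\eps_t$ is a uniform sign independent of the past and of $(x_t,y_t)$. The past includes the ghost samples used in symmetrization.

\begin{definition}
Let $n=\lceil T/\sigma\rceil$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. A \emph{selection process} consists of $a_i\in\{0,1\}$ and $1$-Lipschitz maps $\phi_i:\rr\to\rr$, both determined by $(a_l\xi_l)_{l<i}$, such that $\sum_ia_i\le T$. For $v\in\rr^n$ we set
\[
X(v)=\sum_{i=1}^na_i\xi_i\phi_i(v_i),\qquad \lambda=(a_i/T)_{i\le n}.
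\]
\end{definition}

Each possible \emph{outcome} $(a_i\xi_i)_{i\le n}$ has probability at least $2^{-T}$, so there are at most $2^T$ outcomes. Random variables associated with a selection process are always functions of the outcome. Note that
\begin{equation}\label{eq:lambda}
|\lambda|\le1,\qquad \lambda\le(n/T)\,\uu\le e^\kappa\uu .
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that $\E X(f)\le B$ for every selection process, all $Z_1,\dots,Z_n\in\cX$, and every random vector $f$ with values in the restriction of $\F$ to $(Z_1,\dots,Z_n)$. Then $\Vp\le4LB$.
\end{lemma}
\begin{proof}
We generate a process in \eqref{eq:rst} from independent triples $(Z_i,U_i,\xi_i)_{i\ge1}$ with independent components, where $Z_i\sim\mu$, $U_i$ is uniform on $[0,1]$, and $\xi_i$ is a uniform sign. In round $t$, read new triples until $U_i\le\sigma\frac{dp_t}{d\mu}(Z_i)$, and set $x_t=Z_i$ and $\eps_t=\xi_i$. Labels and ghost samples are generated from separate independent seeds. This gives the correct law. The total number $N$ of triples read has mean $T/\sigma$.

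Cut the stream into consecutive blocks of length $n$. The supremum over $f$ in \eqref{eq:rst} is at most the sum of the suprema for the individual blocks. Fix a block, and condition on all the triples and seeds except the signs in that block. This determines whether the block is reached. If it is, the acceptance indicators and the maps $\ell(\cdot,y_t)/L$, extended to $\rr$, form a selection process. Taking $f$ to be a near-maximizer shows that the block contributes at most $LB$. The expected number of blocks reached is $\E\lceil N/n\rceil\le2$.
\end{proof}

From now on we fix a selection process and such a random vector $f$. Let $V\subset[-1,1]^n$ be the set of values of $f$. Then
\[
|V|\le2^T,\qquad \vc(V,\delta)\le\vc(\F,\delta),\qquad \R_T(V)\le\R_T(\F).
\]

\subsection{Preliminaries on Entropy}

\begin{lemma}\label{lem:increment}
For fixed $v$ we have $\E X(v)=0$. For random vectors $g,g'$ we have $|X(g)-X(g')|\le T\|g-g'\|_\lambda$ and
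\[
\E[X(g)-X(g')]\le\sqrt{2T\,H(g,g')\,\E\|g-g'\|_\lambda^2}.
\]
\end{lemma}
\begin{proof}
The first claim holds because $X(v)$ is a sum of martingale differences, and the second follows from Cauchy--Schwarz. For fixed $v,v'$ and $\eta>0$, the variable
\[
M_{v,v'}=\exp\big(\eta(X(v)-X(v'))-\eta^2T\|v-v'\|_\lambda^2/2\big)
\]
has mean at most $1$, by successive conditioning and $\cosh x\le e^{x^2/2}$. If $P$ is the probability mass function of $(g,g')$, then $\E[P(g,g')M_{g,g'}]\le\sum_{v,v'}P(v,v')\,\E M_{v,v'}\le1$. Jensen's inequality gives
\[
\eta\,\E[X(g)-X(g')]\le H(g,g')+\eta^2T\,\E\|g-g'\|_\lambda^2/2 .
\]
It remains to optimize over $\eta$.
\end{proof}

The next lemma converts a random guess into a short description.

\begin{lemma}\label{lem:guess}
Let $W$ be a random variable and $S\subset\rr^n$ a random Borel set, both on a finite probability space. Suppose that there are distributions $\Pi_w$ on $\rr^n$ with $\Pi_W(S)\ge e^{-h}$ at every outcome. Then some function $g$ of $(W,S)$ satisfies $g\in S$ and $H(g\mid W)\le h+1$.
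\end{lemma}
\begin{proof}
For each $w$, draw an infinite i.i.d.\ list from $\Pi_w$. Let $N$ be the position of the first entry of list $W$ that lies in $S$. Averaged over both the lists and the outcome, $N$ has mean at most $e^h$. Fix lists for which its mean over the outcome is at most $e^h$, and let $g$ be the entry at position $N$. A positive integer variable with mean at most $e^h$ has entropy at most $h+1$, and $H(g\mid W)\le H(N)$.
\end{proof}

\subsection{Random Covers from Fat-Shattering}

Let $\mathcal C\subset\{-1,1,\star\}^n$. Its VC dimension is the size of the largest set on which all $\pm1$ patterns occur. A vector $s\in\{\pm1\}^n$ \emph{errs} on $c\in\mathcal C$ at $i$ if $c_i\ne\star$ and $s_i\ne c_i$. We use the one-inclusion bound \cite{HLW94,AHHM21}. If the VC dimension is at most $d$, there is a map from labeled samples of size $m$ to $\{\pm1\}^n$ with the following property. For every $c\in\mathcal C$ and every distribution $p$ on $[n]$, given $m$ i.i.d.\ points from $p$ labeled by $c$, the output errs on a set of expected $p$-measure at most $d/(m+1)$. (Points labeled $\star$ are discarded, which preserves the bound of $d$ leave-one-out errors.)

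\begin{lemma}\label{lem:boost}
Let $\mathcal C$ have VC dimension at most $d$, and let $r\ge1$ be an integer. There is a random $s\in\{\pm1\}^n$ such that, for every $c\in\mathcal C$ and every $\lambda$ satisfying \eqref{eq:lambda}, with probability at least $e^{-C\kappa r^2d}$ the vector $s$ errs on a set of $\lambda$-measure at most $4^{-r}$.
\end{lemma}
\begin{proof}
If $d=0$, a fixed vector never errs. Otherwise put $m=20d$ and $M=10r$. Draw $M$ independent samples, each consisting of $m$ points from $\uu$ with uniform labels in $\{-1,1,\star\}$. Apply the one-inclusion map to each, and let $s$ be the majority vote of the $M$ outputs.

For the analysis, enlarge $\lambda$ to a probability measure that is still at most $e^\kappa\uu$. Let $N_t(i)$ count the errors at $i$ among the first $t$ outputs, and let $p_t$ be the distribution proportional to $2^{N_{t-1}}\lambda$. Then $p_t\le2^Me^\kappa\uu$. By Markov's inequality, a correctly labeled sample from $p_t$ gives $p_t$-error at most $1/10$ with probability at least $1/2$. Hence, given the earlier samples, our $t$-th sample does so with probability at least $\frac12(3\cdot2^Me^\kappa)^{-m}$.

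All $M$ samples therefore succeed with probability at least $e^{-C\kappa r^2d}$. In that case $\int2^{N_M}d\lambda\le1.1^M$. The vote errs only where $N_M\ge M/2$, which is a set of measure at most $(1.1/\sqrt2)^M\le4^{-r}$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $\delta>0$, let $h(\delta)=C\kappa\sum_{r\ge1}r^2\,\vc(V,(3/2)^{r-1}\delta)$, where $C\ge1$ is the constant of Lemma \ref{lem:boost}. There is a distribution $\Pi$ on $\rr^n$ such that $\Pi\{g:\|v-g\|_\lambda\le3\delta\}\ge e^{-h(\delta)}$ for every $v\in V$ and every $\lambda$ satisfying \eqref{eq:lambda}.
\end{lemma}
\begin{proof}
Put $\delta_r=(3/2)^r\delta$, choose $r_0$ with $\delta_{r_0}\ge1$, and set $g^{r_0}=0$. For $r=r_0,\dots,1$, associate with each $v\in V$ the partial concept that equals the sign of $v_i-g^r_i$ where $|v_i-g_i^r|\ge\delta_r/3$, and $\star$ elsewhere. These concepts have VC dimension at most $\vc(V,\delta_{r-1})$. Draw $s^r$ from Lemma \ref{lem:boost} and set $g^{r-1}=g^r+\delta_rs^r/3$. Let $\Pi$ be the law of $g^0$.

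Fix $v$ and $\lambda$. With probability at least $e^{-h(\delta)}$, each $s^r$ errs on the concept of $v$ on a set of measure at most $4^{-r}$. If $|v_i-g_i^r|\le\delta_r$ and $s^r$ does not err at $i$, then $|v_i-g_i^{r-1}|\le\delta_{r-1}$. So $|v_i-g^0_i|\le\delta$ if no error occurs at $i$. If the first error at $i$ occurs at step $r$, then $|v_i-g_i^0|\le\delta_r+\sum_{l\le r}\delta_l/3\le2\delta_r$. Thus
\[
\|v-g^0\|_\lambda^2\le\delta^2+4\delta^2\sum_{r\ge1}(9/16)^r\le9\delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:fat}}

If $\alpha>1/4$, we use $\E X(f)=\E[X(f)-X(0)]\le T$. Otherwise, let $J\ge1$ be the largest integer with $2^{-J}\ge2\alpha$. Set $g_0=0$. Lemmas \ref{lem:guess} and \ref{lem:cover} give random vectors $g_1,\dots,g_J$ with
\[
\|f-g_j\|_\lambda\le3\cdot2^{-j},\qquad H(g_j)\le2h(2^{-j}).
\]
Here we used that either $h(2^{-j})\ge1$, or $h(2^{-j})=0$ and a single vector works for all outcomes. Since $h$ is nonincreasing, Lemma \ref{lem:increment} yields
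\[
\E X(f)\le3T2^{-J}+\sum_{j=1}^J9\cdot2^{-j}\sqrt{8Th(2^{-j})}\lesssim\alpha T+\sqrt T\int_\alpha^\infty\sqrt{h(\delta)}\,d\delta .
\]
By subadditivity of the square root and a change of variables,
\[
\int_\alpha^\infty\sqrt{h(\delta)}\,d\delta\lesssim\sqrt\kappa\,\sum_{r\ge1}r(2/3)^{r-1}\int_\alpha^2\sqrt{\vc(\F,\delta)}\,d\delta .
\]
The series converges, so Lemma \ref{lem:reduction} gives the main bound. For the stated rates, let $\alpha\to0$ in the first two cases and take $\alpha=(\kappa/T)^{1/p}$ in the third. \qed

\section{Proofs from Section \ref{sec:rad}}\label{app:rad}

\subsection{Preliminaries on Gaussian Width}

For a bounded set $K\subset\rr^n$ and independent standard Gaussians $\gamma_i$, define
\[
\G_\nu(K)=\E\sup_{v\in K}\sum_i\sqrt{\nu_i}\,\gamma_iv_i,\qquad \tau(K)=\sup_{|\nu|=1}\G_\nu(K).
\]
The quantity $\tau$ is monotone in $K$ and is unchanged by taking convex hulls. When $\tau(K)\le1$, we have the following standard facts; see \cite{Tal14}.
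\begin{enumerate}
\item[(G1)] $\|v-v'\|_\infty\le3$ for all $v,v'\in K$. (Take $\nu$ to be a point mass.)
\item[(G2)] $\E\sup_{v\in K}\sum_l\eps_lb_lv_{i_l}\le\frac32\|b\|_2$ for all reals $b_l$ and all indices $i_l$, possibly repeated.
\item[(G3)] (Sudakov minoration.) For $m\ge1$, the set $K$ is covered by at most $e^m$ closed $\|\cdot\|_\nu$-balls of radius $C\sqrt{|\nu|/m}$ with centers in $K$.
\item[(G4)] (Majorizing measure theorem.) There are partitions $\cA_l$ of $K$ with $|\cA_0|=1$ and $|\cA_l|\le2^{2^l}$ such that $\sum_{l\ge0}2^{l/2}\diam_\nu\cA_l(v)\lesssim\sqrt{|\nu|}$ for all $v\in K$. Here $\cA_l(v)$ is the cell containing $v$.
\end{enumerate}

We need (G4) indexed by scale. A \emph{code} is an indexed family of subsets of $V$, with lengths satisfying $\sum_Be^{-\len(B)}\le1$. The entropy of a random member of a fixed code is at most its expected length.

\begin{lemma}\label{lem:code}
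Let $\tau(V)\le1$. For every measure $\nu$, there is a code with members $B_j^\nu(v)\ni v$, for $v\in V$ and $j\ge1$, such that for all $v$ and all $t\ge1$,
\[
\sum_{j\ge t}\Big[4^{-j}\len(B_j^\nu(v))+4^j\big(\diam_\nu B_j^\nu(v)\big)^2\Big]\lesssim\sqrt{|\nu|}+4^{-t}.
\]
\end{lemma}
\begin{proof}
Give each cell of $\cA_l$ in (G4) the length $2^{l+1}$. This is a code, since $\sum_l(2/e^2)^{2^l}<1$. Write $d_l=\diam_\nu\cA_l(v)$, and let $B_j^\nu(v)=\cA_l(v)$ for the least $l$ with $4^jd_l\le2^{l/2}$.

Consider the indices $j$ assigned to a given $l$. Summing a geometric series, their diameter terms total $O(2^{l/2}d_l)$. If $l\ge1$, these indices satisfy $4^{-j}<2^{-(l-1)/2}d_{l-1}$, so their length terms total $O(2^{(l-1)/2}d_{l-1})$. If $l=0$, their length terms total $O(4^{-t})$. Now sum over $l$.
\end{proof}

\subsection{Approximation Inside a Convex Set}

The approximations of Lemma \ref{lem:cover} need not lie in the convex hull of $V$. We will approximate the approximations themselves, so we need a version that stays inside a given convex set.

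Fix a probability measure $\pi$ on $[n]$. Call a pair $(q,w)$ \emph{admissible} if $q$ is a measure with $|q|\le1$, $w$ is a vector of positive integers, and $q\le we^w\pi$. In this subsection, $K$ is any nonempty compact convex set with $\tau(K)\le1$.

\begin{lemma}\label{lem:cut}
For every integer $m\ge1$, there is a random nonempty compact convex set $K'\subset K$ with the following property. For every $v\in K$, every admissible $(q,w)$, and every $z\ge0$ with $\|z\|_{L^{3/2}(q)}\le1$, with probability at least $e^{-11m}$,
\[
v\in K'\qquad\text{and}\qquad\sup_{g\in K'}\int\frac{z\,|g-v|}{\sqrt w}\,dq\le\frac{C_1}{\sqrt m},
\]
where $C_1$ is universal.
\end{lemma}
\begin{proof}
Let $P_0$ give mass $1/2$ to a null symbol, and mass $2^{-b-1}\pi_i$ to each pair $(i,b)$ with $i\in[n]$ and $b\in\{1,2,\dots\}$. Draw $m$ symbols from $P_0$. Let $\hat\nu$ be the measure to which each drawn pair $(i,b)$ adds mass $\sqrt b/m$ at $i$. Choose uniformly one of the balls that (G3) provides for $\hat\nu$, and let $K'$ be its intersection with $K$.

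Fix $v,q,w,z$, and note that $\int z\,dq\le1$. Let $P_1$ give mass $q_iz_i/w_i$ to $(i,w_i)$, and the remaining mass to the null symbol. The ratio $P_1/P_0$ is at most $2$ at the null symbol and at most $2z_i(2e)^{w_i}$ at $(i,w_i)$. Using $\log z\le\sqrt z$, we get
\[
\mathrm{KL}(P_1\|P_0)\le\log2+\sum_i\frac{q_iz_i}{w_i}\big(2w_i+\sqrt{z_i}\big)\le4 .
\]

Suppose for the moment that the symbols are drawn from $P_1$. Then $\hat\nu$ has mean $\nu=qz/\sqrt w$, and $|\nu|\le1$. The drawn pairs $(i_l,b_l)$ satisfy $\E\sum_lb_l\le m$. Symmetrization, contraction and (G2) give
\[
\E\sup_{g\in K}\int|g-v|\,d(\nu-\hat\nu)\le\frac2m\,\E\sup_{g\in K}\sum_l\eps_l\sqrt{b_l}\,g_{i_l}\le\frac3{\sqrt m}.
\]
The supremum on the left is nonnegative. Let $\mathcal E$ be the event that it is at most $12/\sqrt m$ and that $|\hat\nu|\le4$. By Markov's inequality, $P_1^m(\mathcal E)\ge1/2$. Data processing gives $P_1^m(\mathcal E)\log(1/P_0^m(\mathcal E))\le4m+\log2$, so $P_0^m(\mathcal E)\ge e^{-10m}$.

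Given the symbols, the chosen ball contains $v$ with probability at least $e^{-m}$. If it does and $\mathcal E$ holds, then every $g\in K'$ satisfies
\[
\int|g-v|\,d\nu\le\frac{12}{\sqrt m}+\sqrt{|\hat\nu|}\,\|g-v\|_{\hat\nu}\lesssim\frac1{\sqrt m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:proper}
For every $h\ge1$, there is a distribution $\Pi$ on $K$ such that, for every $v\in K$ and every admissible $(q,w)$,
\[
\Pi\big\{g:\|(g-v)/\sqrt w\|_{L^3(q)}\le C/\sqrt h\big\}\ge e^{-h}.
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the $L^3(q)$ norm. Let $r_s=\max\{3,12C_1\}\,32^{-s}$, and define $h_0=0$ and $h_s=512(h_{s-1}+11\cdot1024^s)$. By induction, $h_s\le11\cdot1024^{s+1}$. We construct, for all $K$, distributions $\Pi_{K,s}$ on $K$ that achieve error $r_s$ with probability at least $e^{-h_s}$. The lemma then follows by taking the largest $s$ with $h_s\le h$.

For $s=0$, any point of $K$ works by (G1). For $s\ge1$, repeat the following $M=512$ times independently: draw $K'$ from Lemma \ref{lem:cut} with $m=1024^s$, and then draw $g_t\sim\Pi_{K',s-1}$. Output the average of $g_1,\dots,g_M$, which lies in $K$.

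Fix $v,q,w$. Put $e_t=|g_t-v|/\sqrt w$ and $S_t=e_1+\dots+e_t$. Condition on the first $t-1$ repetitions, and apply Lemma \ref{lem:cut} with $z=S_{t-1}^2/\|S_{t-1}\|^2$, or with $z=0$ if the norm vanishes. Together with the induction hypothesis, this shows that with conditional probability at least $e^{-11m-h_{s-1}}$,
\[
\int S_{t-1}^2e_t\,dq\le\frac{r_s}{12}\|S_{t-1}\|^2\qquad\text{and}\qquad\|e_t\|\le r_{s-1}.
\]
With probability at least $e^{-h_s}$, these bounds hold for all $t$. Since $(x+y)^3\le x^3+6x^2y+4y^3$ for $x,y\ge0$, and $\|S_t\|$ is nondecreasing, summing over $t$ gives
\[
\|S_M\|^3\le\tfrac12Mr_s\|S_M\|^2+4Mr_{s-1}^3 .
\]
Hence $\|S_M\|/M\le\max\{r_s,\,2M^{-2/3}r_{s-1}\}=r_s$. The error of the average is at most $\|S_M\|/M$.
\end{proof}

\begin{corollary}\label{cor:proper}
Let $h\ge1$.
\begin{enumerate}
\item[(a)] For every finite measure $\pi$ of full support, there is a distribution $\Pi$ on $K$ such that, for all $v\in K$ and all finite measures $\rho$,
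\[
\Pi\big\{g:\|g-v\|_\rho^2\le C\,\Gamma(\rho,\pi)/h\big\}\ge e^{-h},\quad\text{where}\quad\Gamma(\rho,\pi)=|\pi|+\sum_i\rho_i\log\Big(e+\frac{\rho_i}{\pi_i}\Big).
\]
\item[(b)] For every probability measure $\nu$, the set $K$ has a partition into at most $e^h$ sets of $L^3(\nu)$-diameter at most $C/\sqrt h$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $w=\lceil\log(e+\rho/\pi)\rceil$ and $q=\rho w/(2\Gamma)$. Then $|q|\le1$ and $q\le we^w\pi/|\pi|$, so $(q,w)$ is admissible for $\pi/|\pi|$. Moreover $\|g-v\|_\rho^2\le2\Gamma\,\|(g-v)/\sqrt w\|_{L^3(q)}^2$.

(b) Take $q=\pi=\nu$ and $w=1$. Every ball of radius $C/\sqrt h$ centered in $K$ has $\Pi$-mass at least $e^{-h}$. So a maximal subset of $K$ with pairwise distances exceeding $2C/\sqrt h$ has at most $e^h$ points. Partition $K$ according to the nearest such point.
\end{proof}

\subsection{Chaining in a Random Metric}

The following proposition is the main step. It allows any dependence between $f$ and $\lambda$.

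\begin{proposition}\label{prop:chain}
Let $V$ be finite with $\tau(V)\le1$. Let $f\in V$ and $\lambda$ be random variables on a finite probability space, with $\lambda$ satisfying \eqref{eq:lambda}. For every $J\ge1$, there are random vectors $g_1,\dots,g_J$ such that
\[
\sum_{j=1}^J\Big[4^{-j}H(g_1,\dots,g_j)+4^j\,\E\|f-g_j\|_\lambda^2\Big]\lesssim\sqrt{J\kappa}.
\]
\end{proposition}

\begin{proof}
\textbf{Construction.} The variable $W_j$ will record everything described up to scale $j$. The measure $\Delta_j$, a function of $W_j$, will be the mass discovered at that scale. Let $W_0$ be constant, and let $\Delta_0=\uu$ and $\Delta_1=0$. Write $b(t)$ for the largest power of two dividing $t$.

For $j=1,\dots,J$ in turn, first define the following functions of $W_{j-1}$:
\[
\chi_j=\sqrt{b(j)}\sum_{s=j-b(j)}^{j-1}\Delta_s,\qquad \nu_j=\sum_{t=1}^j\chi_t,\qquad \pi_j=\sum_{s=0}^{j-1}\frac{\Delta_s}{(j-s)^2}.
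\]
Next, using one fixed code from Lemma \ref{lem:code} for each measure, let $B_{t,j}=B_j^{\chi_t}(f)$ for $t\le j$, and set
\[
U_j=(W_{j-1},B_{1,j},\dots,B_{j,j}),\qquad K_j=\conv\bigcap_{t\le l\le j}B_{t,l}.
\]
The set $K_j$ is a function of $U_j$, contains $f$, and decreases with $j$. Among all random vectors $g$ with $g\in K_j$ at every outcome, let $g_j$ minimize
\begin{equation}\label{eq:objective}
4^{-j}H(g\mid U_j)+4^j\,\E\|f-g\|_\lambda^2 ,
\end{equation}
and let $c_j$ be the minimum. It is attained, because the objective is lower semicontinuous on a compact set. Finally, set $W_j=(U_j,g_j)$ and
\begin{equation}\label{eq:delta}
\lambda_j=\E[\lambda\mid W_j],\qquad \Delta_j=\lambda_j\,\one\{\lambda_j>3\nu_{j-1}\}\quad(j\ge2).
\end{equation}
After step $J$, put $g_{J+1}=f$, $W_{J+1}=(W_J,f)$ and $c_{J+1}=0$, and define $\lambda_{J+1}$ and $\Delta_{J+1}$ by \eqref{eq:delta}.

\medskip\noindent\textbf{Step 1: the total cost of discovered mass.} Let $\Gamma_j=\Gamma(\Delta_{j+1},\pi_j)$. We show that
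\begin{equation}\label{eq:budget}
\E\sum_{s=0}^{J+1}|\Delta_s|\le11\kappa,\qquad\sum_{j=1}^J\E\,\Gamma_j\le32\kappa .
\end{equation}
For $0\le s<j$, choose $t\in(s,j]$ with $b(t)$ maximal. The numbers $t\pm b(t)$ are multiples of $2b(t)$, so they lie outside $(s,j]$. Hence $\Delta_s$ appears in $\chi_t$, and $j-s<2b(t)$. It follows that
\begin{equation}\label{eq:age}
3\nu_j\ge2\sqrt{j-s}\;\Delta_s .
\end{equation}

Fix an outcome and a coordinate $i$. Let $t_1<t_2<\cdots$ be the indices $t\ge2$ with $\Delta_t(i)>0$, and put $t_{-1}=t_0=0$. Let $Q_r=\Delta_{t_r}(i)/\Delta_{t_{r-2}}(i)$. For $j=t_r-1$ and $s=t_{r-2}$ we have $s<j$, so \eqref{eq:delta} and \eqref{eq:age} give $Q_r\ge2\sqrt{j-s}\ge2$. Therefore
\[
e+\frac{\Delta_{j+1}(i)}{\pi_j(i)}\le e+Q_r(j-s)^2\le e+\frac{Q_r^5}{16}\le Q_r^5 .
\]
The product of the $Q_r$ telescopes. It is at most $e^{2\kappa}$, because every $\Delta_t$ is at most $e^\kappa\Delta_0$. Thus
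\[
\sum_{j=1}^J\one\{\Delta_{j+1}(i)>0\}\log\Big(e+\frac{\Delta_{j+1}(i)}{\pi_j(i)}\Big)\le10\kappa .
\]
Integrate this over $i$ against $\lambda$ and take expectations. The $j$-th summand is a function of $W_{j+1}$, so in that term we may replace $\lambda$ by $\lambda_{j+1}$, which equals $\Delta_{j+1}$ wherever the summand is nonzero. We obtain $\sum_j\E[\Gamma_j-|\pi_j|]\le10\kappa$. Since $|\Delta_{j+1}|\le\Gamma_j-|\pi_j|$ and $\sum_j|\pi_j|\le2\sum_s|\Delta_s|$, this proves \eqref{eq:budget}.

\medskip\noindent\textbf{Step 2: the cost of the cells.} At most $J2^{-r}$ indices $t\le J$ have $b(t)=2^r$, and their intervals $[t-2^r,t)$ are disjoint. By Cauchy--Schwarz and \eqref{eq:budget},
\[
\E\sum_{t=1}^J\sqrt{|\chi_t|}\le\sum_{r\ge0}\sqrt{J2^{-r}\cdot2^{r/2}\cdot11\kappa}\lesssim\sqrt{J\kappa}.
\]
Given $W_{j-1}$, the codes for $\chi_1,\dots,\chi_j$ are fixed, so $H(U_j\mid W_{j-1})\le\sum_{t\le j}\E\len(B_{t,j})$. Taking a convex hull does not increase a diameter, so $(\diam_{\nu_j}K_j)^2\le\sum_{t\le j}(\diam_{\chi_t}B_{t,j})^2$. Applying Lemma \ref{lem:code} to each $\chi_t$ gives
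\begin{equation}\label{eq:cells}
\sum_{j=1}^J\Big[4^{-j}H(U_j\mid W_{j-1})+4^j\,\E(\diam_{\nu_j}K_j)^2\Big]\lesssim\sqrt{J\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 3: compressing the next approximation.} The whole sequence has now been constructed, so we may use $g_{j+1}$ to build a competitor in \eqref{eq:objective}. Let $h=1+4^j\sqrt{\E\Gamma_j}$. Both $K_j$ and $\pi_j$ are functions of $U_j$, the measure $\pi_j$ has full support, and $g_{j+1}\in K_j$. By Corollary \ref{cor:proper}(a) and Lemma \ref{lem:guess}, there is a function $g$ of $W_{j+1}$ with
\[
g\in K_j,\qquad H(g\mid U_j)\le h+1,\qquad\|g-g_{j+1}\|_{\Delta_{j+1}}^2\le C\Gamma_j/h .
\]
The difference $g-g_{j+1}$ is a function of $W_{j+1}$, and $\lambda_{j+1}\le3\nu_j+\Delta_{j+1}$. Hence
\[
\E\|g-g_{j+1}\|_\lambda^2=\E\|g-g_{j+1}\|_{\lambda_{j+1}}^2\le3\,\E(\diam_{\nu_j}K_j)^2+C\,\E\Gamma_j/h .
\]
Insert $g$ in \eqref{eq:objective}, and use $\|f-g\|_\lambda^2\le2\|f-g_{j+1}\|_\lambda^2+2\|g-g_{j+1}\|_\lambda^2$. Since $2\cdot4^j\,\E\|f-g_{j+1}\|^2_\lambda\le c_{j+1}/2$, we get
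\[
c_j\le\tfrac12c_{j+1}+6\cdot4^j\,\E(\diam_{\nu_j}K_j)^2+C\sqrt{\E\Gamma_j}+2\cdot4^{-j}.
\]
Sum over $j$ and move the terms $c_{j+1}/2$ to the left. By \eqref{eq:cells}, \eqref{eq:budget} and Cauchy--Schwarz, $\sum_jc_j\lesssim\sqrt{J\kappa}$.

This bounds the distortion terms in the proposition. For the entropy terms, the chain rule gives
\[
\sum_{j=1}^J4^{-j}H(W_j)\le\frac43\sum_{l=1}^J4^{-l}\big[H(U_l\mid W_{l-1})+H(g_l\mid U_l)\big]\lesssim\sqrt{J\kappa},
\]
and $g_1,\dots,g_j$ are functions of $W_j$.
\end{proof}

\subsection{From Gaussian Width to Rademacher Complexity}

The quantity $\tau$ involves designs of every size, whereas Theorem \ref{thm:rad} refers only to $T$ points. The bound $|V|\le2^T$ closes this gap.

\begin{lemma}\label{lem:finite}
If $|V|\le2^T$, then $\tau(V)\lesssim\R_T(V)/\sqrt T$.
\end{lemma}
\begin{proof}
We may normalize so that $\tau(V)=1$. Fix a probability measure $\nu$, and let $l_*$ be the least $l\ge1$ with $2^l\ge T$. By (G1) and Corollary \ref{cor:proper}(b) applied to $\conv V$, there are partitions $\cA_0,\dots,\cA_{l_*}$ of $V$ such that $\cA_l$ has at most $e^{2^l}$ cells, each of $L^3(\nu)$-diameter at most $C2^{-l/2}$. We take $\cA_0=\{V\}$, and let $\cA_{l_*}$ consist of singletons.

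Let $\hat\nu$ be the empirical measure of $m$ independent draws $i_1,\dots,i_m$ from $\nu$. For $l\ge1$, let $\zeta_l^2\ge0$ be the maximum of $\|v-v'\|_\nu^2-\|v-v'\|_{\hat\nu}^2$ over pairs in a common cell of $\cA_{l-1}$. The map $\psi(x)=\min\{x^2,\theta^2\}$ is $2\theta$-Lipschitz, and $\psi(x)\le x^2\le\psi(x)+|x|^3/\theta$. Symmetrization, contraction and (G2) therefore give
\[
\E\zeta_l^2\lesssim\frac\theta{\sqrt m}+\frac{2^{-3l/2}}\theta\lesssim2^{-3l/4}m^{-1/4}\qquad\text{for }\theta=2^{-3l/4}m^{1/4}.
\]

Given the sample, consider the Gaussian process
\[
Y(v)=\sum_i\sqrt{\hat\nu_i}\,\gamma_iv_i+\sum_{l=1}^{l_*}\zeta_l\,\gamma_{l,\cA_l(v)},
\]
in which all the Gaussians are independent and standard. If $l$ is the first level that separates $v$ from $v'$, then $Y(v)-Y(v')$ has variance at least $\|v-v'\|_{\hat\nu}^2+\zeta_l^2\ge\|v-v'\|_\nu^2$. The Sudakov--Fernique inequality gives
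\[
\G_\nu(V)\le\E\,\G_{\hat\nu}(V)+\sum_{l=1}^{l_*}\sqrt{2^{l+1}}\;\E\zeta_l\le\E\,\G_{\hat\nu}(V)+C(T/m)^{1/8}.
\]
Take $m$ to be a constant multiple of $T$, large enough that the last term is at most $1/2$.

Now $\sqrt m\,\G_{\hat\nu}(V)=\E\,\Phi(|\gamma_1|,\dots,|\gamma_m|)$, where $\Phi(b)=\E_\eps\sup_{v}\sum_s\eps_sb_sv_{i_s}$ is convex and nondecreasing in each $b_s\ge0$. A sum of $N_s=\lceil3\gamma_s^2\rceil$ uniform signs has mean absolute value at least $|\gamma_s|$, by Khintchine's inequality. Repeating the point $i_s$ exactly $N_s$ times and using Jensen's inequality, we obtain
\[
\Phi(|\gamma_1|,\dots,|\gamma_m|)\le\R_{\sum_sN_s}(V)\le\Big(1+\frac1T\sum_sN_s\Big)\R_T(V).
\]
Since $\E\sum_sN_s\le4m$, we conclude that $\G_\nu(V)\le C\,\R_T(V)/\sqrt T+1/2$. Take the supremum over $\nu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rad}}

By Lemmas \ref{lem:reduction} and \ref{lem:finite}, it suffices to show that
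\[
\E X(f)\lesssim\tau(V)\sqrt{T\min\{\kappa\log(eT),1/\sigma\}}.
\]
If $\tau(V)=0$, then $V$ is a single point and $\E X(f)=0$. Otherwise we rescale $V$ and the maps $\phi_i$ so that $\tau(V)=1$.

Let $J$ be the least positive integer with $4^J\ge T$. Take $g_1,\dots,g_J$ from Proposition \ref{prop:chain}, and let $g_0$ be a fixed point of $V$. Write $D_j=\E\|f-g_j\|_\lambda^2$ and $H_j=H(g_1,\dots,g_j)$. By (G1), $D_0\le9$. Lemma \ref{lem:increment} gives
\begin{align*}
\E X(f)&\le T\sqrt{D_J}+\sum_{j=1}^J\sqrt{4TH_j(D_j+D_{j-1})}\\
&\le\sqrt T\Big(1+4^JD_J+\sum_{j=1}^J\big[4^{-j}H_j+4^j(D_j+D_{j-1})\big]\Big)\lesssim\sqrt{TJ\kappa}.
\end{align*}
This is the first bound. For the second, Azuma's inequality shows that the centered process $X$ is subgaussian for the Euclidean metric on $\rr^n$. Generic chaining with the partitions in (G4), for $\nu=n\uu$, gives $\E\max_{v\in V}X(v)\lesssim\sqrt n\le\sqrt{2T/\sigma}$. \qed

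\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

All our adversaries use independent uniform signs as labels. Then $\ell(\hat y,y)=(1-\hat yy)/2$, and every learner has expected regret $\frac12\E\sup_f\sum_ty_tf(x_t)$.

In a \emph{phase} with $d$ points and $T'\ge d$ rounds, the adversary fixes $d$ distinct points based on the past and samples uniformly from them. Let $S_s$ be the sum of the labels received by point $s$, and let $\omega_s\in\{\pm1\}$ be its sign, with ties set to $1$. We have $\E S_s^2=T'/d$ and $\E S_s^4\le4(T'/d)^2$, so H\"older's inequality gives $\E|S_s|\ge\frac12\sqrt{T'/d}$. Thus, for a comparator equal to $a\omega_s$ at each point $s$, the phase contributes at least
\begin{equation}\label{eq:phase}
\tfrac14\,a\sqrt{dT'}
\end{equation}
to the expected regret. Rounds left over after the last phase are drawn from $\mu$. They contribute zero, because our comparator will not depend on their labels.

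\subsection{Proof of Proposition \ref{prop:lower}}

(a) Given $z_1,\dots,z_T\in\cX$, let $\mu$ be their empirical measure. In each round, draw an index $s$ uniformly and play $z_s$. The label sums $S_s$ have a joint law that is invariant under sign changes, and $\E|S_s|\ge(1-1/T)^{T-1}\ge1/e$. By Jensen's inequality, the regret is at least $\frac1{2e}\E\sup_f\sum_s\eps_sf(z_s)$.

(b) We may assume that $d\le T$, since otherwise we replace $d$ by $T$. Let $k=\min\{\lfloor\log_2(1+1/\sigma)\rfloor,\lfloor T/d\rfloor\}$, and let $\mu$ be uniform on $[d]\times[2^k-1]$. For $\theta\in\{0,\dots,2^k-1\}^d$, let $f_\theta(s,x)$ equal $a$ if $x\le\theta_s$ and $-a$ otherwise. This class satisfies the stated bound on the fat-shattering dimension.

The adversary plays $k$ phases of $\lfloor T/k\rfloor\ge d$ rounds. For each $s$ it runs a binary search for $\theta_s$, making one query per phase and taking $\omega_s$ as the answer. Its distributions have density at most $2^k-1\le1/\sigma$, and some $f_\theta$ agrees with all the answers. By \eqref{eq:phase}, the regret is $\gtrsim a\sqrt{dTk}\gtrsim a\min\{\sqrt{dT\kappa},T\}$. \qed

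\subsection{Proof of Theorem \ref{thm:lower}}

Let $k=4^{r_1}$ be the largest power of four with $2^{4k}\le1/\sigma$, and let $G=\lfloor\frac1{12}\log_2T\rfloor$. Then $2^{16k}>1/\sigma$. For large $T$, the assumptions on $\sigma$ give
\[
4\le k\le T^{1/4},\qquad G\le2^{k/2},\qquad kG\le2^k,\qquad k^2G\,8^G\le T .
\]

\paragraph{The class.} There are $kG$ phases, divided into $G$ consecutive \emph{groups} of $k$ phases each. A phase in group $g$ has $d_g=k8^g$ \emph{slots}. A vector $\omega$ assigns a sign $\omega_s$ to every slot $s$.

Let $\mathcal L=\{0,1,\dots,r_1\}\cup\{k\}$. Set $b_r=k2^{-r}$ for $r\le r_1$ and $b_k=k$, so that $\sum_{r\in\mathcal L}b_r\le3k$. A slot $s$ in group $g$ receives a \emph{tag} $c(s,\omega)=(c_r(s,\omega))_{r\in\mathcal L}$, where $c_r(s,\omega)\in\{0,1\}^{b_r}$ is a function of $s$ and of the following \emph{input}:
\begin{itemize}
\item for $r=0$, the signs in all phases before that of $s$;
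\item for $r\ge1$, the signs in groups $1,\dots,g-r$.
\end{itemize}
The domain consists of all pairs of a slot and a possible tag. The class consists of the functions
\[
f_\omega(s,c)=d_g^{-1/2}\,\omega_s\,\one\{c=c(s,\omega)\},\qquad s\text{ in group }g .
\]

\paragraph{The regret.} Let $\mu$ choose a uniform phase, a uniform slot in that phase, and a uniform tag. In each phase, the adversary uses the points $(s,c(s,\omega))$, which are determined by the signs from earlier phases. Its density is at most $kG\,2^{3k}\le1/\sigma$. Each phase lasts $T'=\lfloor T/(kG)\rfloor\ge d_G$ rounds. By \eqref{eq:phase}, the expected regret against $f_\omega$ is at least
\[
\tfrac14kG\sqrt{T'}\gtrsim\sqrt{TkG}\gtrsim\sqrt{T\log(T)\log(1/\sigma)}.
\]

\paragraph{Choosing the tags.} Let $A_{g,r}(\omega,\omega')$ count the slots of group $g$ at which the inputs of $c_r$ under $\omega$ and $\omega'$ differ but its values agree. We claim that the tags can be chosen so that, for all $g$, $r$, $\omega$ and $\omega'$,
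\begin{equation}\label{eq:tags}
\frac{A_{g,r}(\omega,\omega')}{d_g}\le\frac{8k}{b_r}\big(8^{-r}+2^{-b_r/2}\big).
\end{equation}
Fix $g$ and $r$. Choose the value of $c_r$ independently and uniformly for each slot of group $g$ and each input. The group has $kd_g$ slots, so for each pair $(\omega,\omega')$,
\[
\E\,2^{b_rA_{g,r}/2}\le(1+2^{-b_r/2})^{kd_g}\le2^{2kd_g2^{-b_r/2}}.
\]
The count $A_{g,r}$ depends only on the signs in groups $1,\dots,g-r$, and there are at most $2kd_g8^{-r}$ such signs. Sum the display over the at most $2^{4kd_g8^{-r}}$ pairs of patterns, and fix a choice of $c_r$ for which the sum is at most its mean. Taking logarithms gives \eqref{eq:tags}.

Suppose now that $\omega$ and $\omega'$ first differ in phase $p_0$, which lies in group $g_0$. Write $\cX_p$ for the set of points of phase $p$. We claim that
\begin{equation}\label{eq:overlap}
\sum_{p\ge p_0}\sum_{x\in\cX_p}|f_\omega(x)f_{\omega'}(x)|\le C .
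\end{equation}
A slot of group $g$ contributes $1/d_g$ if its two tags agree, and zero otherwise. Phase $p_0$ therefore contributes $1$. For the phases after $p_0$ that lie in group $g_0+j$, the inputs of $c_r$ differ for every $r\in\mathcal L$ with $r\le j$. If $j<k$, we apply \eqref{eq:tags} with $r=\min\{j,r_1\}$, which bounds the contribution of these phases by
\[
8\big(4^{-j}+1/k+\sqrt k\,2^{-\sqrt k/2}\big).
\]
The sum of these bounds over $j<k$ is at most a universal constant. If $j\ge k$, we use $r=k$, which gives at most $16\cdot2^{-k/2}\le16/G$ per group. This proves \eqref{eq:overlap}.

\paragraph{The Rademacher complexity.} Fix $m$ points and merge the repeated ones. The Rademacher sum then has the law of $\sum_x\beta_x\eps_xf(x)$, where the weights $\beta_x\ge0$ are independent of the signs $\eps_x$ and $\E\|\beta\|_2^2=m$. Condition on $\beta$, and let $\omega=\omega(\eps)$ be a maximizer. By Cauchy--Schwarz, the expected maximum is at most $\|\beta\|_2\sqrt\Sigma$, where
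\[
\Sigma=\sum_x\big(\E[\eps_xf_\omega(x)]\big)^2=\sum_p\E\sum_{x\in\cX_p}\eps_x\eps'_xf_\omega(x)f_{\omega'}(x)
\]
and $(\eps',\omega')$ is an independent copy of $(\eps,\omega)$.

Let $\omega^{\le p}$ denote the signs in the first $p$ phases. These determine $f_\omega$ on $\cX_p$. Split the $p$-th term according to whether $\omega^{\le p}=\omega'^{\le p}$. By \eqref{eq:overlap}, the parts on which the prefixes differ total at most $C$. For a phase $p$ in group $g$, the part on which they agree equals
\[
\sum_v\sum_{x\in\cX_p}f_v(x)^2\big(\E[\eps_x\one\{\omega^{\le p}=v\}]\big)^2\le\frac1{d_g}\sum_v\Pr(\omega^{\le p}=v)=\frac1{d_g}.
\]
Here $v$ ranges over prefixes, and we applied Bessel's inequality to the orthonormal system $(\eps_x)$. These parts total at most $\sum_gk/d_g<1$. Hence $\Sigma\le C+1$, and $\R_m(\F)\lesssim\E\|\beta\|_2\le\sqrt m$. \qed

\end{document}
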